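# Minimax Transfer Learning for Low-rank Plus Sparse Time Series Models at a Rate Free of the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several vector autoregressions of dimension $p$ share a low-rank transition component, and the sparse component of one target series is to be estimated. The guarantee of Ma and Safikhani (2025) requires a total length $N\gg pr$, where $r$ is the rank, and inherits an error term from estimating the low-rank matrix. We show that both can be avoided. For a fixed number of series and $N\ge Cp\log p$, a polynomial-time estimator attains the rate that would be optimal if the low-rank matrix were known, plus an unavoidable identifiability term. The rank enters neither the rate nor the conditions. We also treat a growing number of short series with different covariances. Matching lower bounds show that the rate is minimax, and that the identifiability term is multiplied by $p$ when $N\le p^{1-\gamma}$.

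## 1 INTRODUCTION

Vector autoregressive (VAR) models describe the joint dynamics of economic indicators, gene expression levels and neural signals. In high dimensions the transition matrix is usually taken to be sparse (Basu and Michailidis, 2015), or low-rank plus sparse when common factors are present (Basu et al., 2019). If the series of interest is short, related series can supply the missing information.

For sparse regression with independent observations, Li et al. (2022) found the minimax rate of such transfer. Li et al. (2024) and He et al. (2024) treated heterogeneous designs, and Lim and Kolar (2026) treated multiple responses. These models have no dense component. Chen and Zhu (2026) and Fan et al. (2026) study federated VAR models with shared low-rank dynamics.

The closest work is Ma and Safikhani (2025), hereafter MS. They observe $K+1$ series with transition matrices $L+S_k$, where $L$ has rank $r$ and entries bounded by $\theta$, and each $S_k$ is $s$-sparse. The target has length $n_0$. The informative series satisfy $\|S_k-S_0\|_1\le h$ and, together with the target, have length $n_{\mathcal A_0}$. The total length is $N$. Their main result, Theorem 2, states that

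$$\|\widehat S-S_0\|_F^2\lesssim (1\vee h^4)\frac{s\log p}{n_{\mathcal A_0}}+\Big(h^2\wedge h\sqrt{\tfrac{\log p}{n_0}}\Big)+\frac{n_{\mathcal A_0}(pr+s\log p)^2}{n_0N^2}\tag{1}$$

provided that

$$N\gg(pr+s\log p)\Big(\frac{n_{\mathcal A_0}}{n_0}\vee\frac{n_0}{\log p}\Big).\tag{2}$$

Condition (2) forces $N\gg pr\sqrt{n_{\mathcal A_0}/\log p}$. When every series is informative, it even forces $n_0\gg pr$.

We make three contributions.

1. For fixed $K$, we replace (2) by $N\ge C_0\,p\log(n_{\mathcal A_0}/\log p)$ and (1) by
$$\|\widehat S-S_0\|_F^2\lesssim\frac{s\log p}{n_{\mathcal A_0}}+\Big(h^2\wedge h\sqrt{\tfrac{\log p}{n_0}}\wedge\frac{s\log p}{n_0}\Big)+s\theta^2.\tag{3}$$
No estimator can avoid the last term, so it must also be added to (1).
2. We obtain (3) uniformly in $K$ when the informative series meet the length condition together and are on average as long as the target. Each may be far shorter than $p$.
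3. We prove that (3) is minimax, and we find the different minimax rate that holds for $N\le p^{1-\gamma}$.

To our knowledge, these are the first minimax rates for the target's sparse component in this model.

The main idea is that $\widehat L$ need not be accurate in Frobenius norm. It is enough that its large error behaves like additional noise. Gao and Wang (2022) eliminate a dense nuisance in two-sample regression by projection. In a VAR, however, the projection depends on the innovations. We therefore use predictable weights, a block version of ideas of Deshpande et al. (2018) and Jain et al. (2021). We combine them with joint estimating equations, as in Li et al. (2024), and with the fuse-and-correct scheme of He et al. (2024). The use of the bound $\theta$ follows Agarwal et al. (2012), and the $\ell_1$ side constraint follows Loh and Wainwright (2012). The main new step is Proposition 2, which controls all sparse components while a dense common matrix is profiled out.

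Section 2 gives the model, Section 3 the algorithm and theorems, and Section 4 the remaining questions. All proofs are in the Appendix.

**Notation.** $\|M\|_2$ and $\|M\|_F$ are the operator and Frobenius norms. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise. We write $\|M\|_{1,2}^2=\sum_j\|Me_j\|_1^2$ and $\langle M,M_1\rangle=\operatorname{tr}(M'M_1)$. In Theorems 1 and 2 and their proofs, constants depend only on $\kappa$ below. "With high probability" means with probability at least $1-Cp^{-2}$.

## 2 MODEL FORMULATION

For $k=0,\dots,K$ we observe $X^{(k)}_0,\dots,X^{(k)}_{n_k}\in\mathbb R^p$ from independent, stable, stationary processes

$$X_t^{(k)}=B_k'X_{t-1}^{(k)}+\epsilon_t^{(k)},\qquad B_k=L+S_k,\qquad \epsilon_t^{(k)}\overset{iid}{\sim}N(0,\Sigma_k).$$

The $\Sigma_k$ are unknown and may differ. The informative set is $\mathcal A\subseteq\{1,\dots,K\}$, and $\mathcal A_0=\mathcal A\cup\{0\}$. As in Theorem 2 of MS, $\mathcal A$ is given and the tuning may depend on the parameters of the class.

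**Assumption 1.** The spectral densities satisfy $\kappa^{-1}I\preceq2\pi f_k\preceq\kappa I$ at all frequencies.

**Assumption 2.** $\operatorname{rank}(L)\le r$ and $\|L\|_\infty\le\theta$. Each $S_k$ has at most $s$ nonzero entries, and at most $d$ in any column, where $1\le d\le s$. For $k\in\mathcal A$, $\|S_k-S_0\|_1\le h$.

**Assumption 3.** $p\ge3$, $K\le p^2$, $d\theta^2\le1$, and $n_k\ge C_0d\log p$ for all $k$, where $C_0=C_0(\kappa)$ is sufficiently large.

The value $r=p$ is allowed. For a set $\mathcal B$ of series, put $n_{\mathcal B}=\sum_{k\in\mathcal B}n_k$ and $\lambda_{\mathcal B}=\sqrt{\log p/n_{\mathcal B}}$, with $\lambda_k=\lambda_{\{k\}}$. Define

$$\psi(n)=h^2\wedge h\sqrt{\frac{\log p}{n}}\wedge\frac{s\log p}{n},\qquad n_*=n_0\wedge\frac{n_{\mathcal A_0}}{|\mathcal A_0|},\qquad\Lambda=\log\Big(p\wedge\frac{n_{\mathcal A_0}}{\log p}\Big).$$

We call a set $\mathcal G$ of series *long* if $n_{\mathcal G}\ge C_0p\Lambda$. In particular, $n_{\mathcal G}\ge C_0p\log p$ suffices.

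## 3 ESTIMATION PROCEDURE AND THEORETICAL RESULT

Let $m_k=\lfloor n_k/9\rfloor$. Segment $a\in\{1,\dots,9\}$ of series $k$ consists of the transitions $(X_{t-1}^{(k)},X_t^{(k)})$ with $(a-1)m_k<t\le am_k$. With rows in time order, it reads $\mathcal Y_{k,a}=\mathcal X_{k,a}B_k+\mathcal E_{k,a}$. Segments 2, 4 and 6 serve only as gaps.

A subscript $\mathcal B$ means stacking over $k\in\mathcal B$. We set $m_{\mathcal B}=\sum_{k\in\mathcal B}m_k$ and $\widehat\Gamma_{\mathcal B,a}=\mathcal X_{\mathcal B,a}'\mathcal X_{\mathcal B,a}/m_{\mathcal B}$. In a sum over $k\in\mathcal B$, $\alpha_k=m_k/m_{\mathcal B}$, and a bar denotes the $\alpha$-weighted average. Let

$$\mathcal C=\{M:\max_j\|Me_j\|_1\le\min_k\lambda_k^{-1}\}.$$

For a long set $\mathcal G$, put $H=\widehat\Gamma_{\mathcal G,7}$ and $\mathcal X_{[0]}=\mathcal X_{\mathcal G,8}$. Cut $\mathcal X_{\mathcal G,9}$ into $\nu=\lceil4\kappa^2\Lambda\rceil$ consecutive blocks $\mathcal X_{[1]},\dots,\mathcal X_{[\nu]}$ of $b=\lfloor m_{\mathcal G}/\nu\rfloor$ rows. Define recursively

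$$W_0=\frac{H^{-1}\mathcal X_{[0]}'}{m_{\mathcal G}},\qquad R_i=I-\sum_{j=0}^iW_j\mathcal X_{[j]},\qquad W_i=\frac{R_{i-1}\mathcal X_{[i]}'}{2\kappa b}\quad(i\ge1).$$

Let $W_+=(W_1,\dots,W_\nu,0)$, where leftover rows get weight zero, and let $W=(W_0,W_+)$. For a family of matrices $T=(T_k)_{k\in\mathcal G}$, let $\mathcal X_a[T]$ stack the $\mathcal X_{k,a}T_k$. Set

$$\widehat L(T)=W_0(\mathcal Y_{\mathcal G,8}-\mathcal X_8[T])+W_+(\mathcal Y_{\mathcal G,9}-\mathcal X_9[T]),$$

$$\mathcal Z_k(T)=m_k^{-1}\mathcal X_{k,5}'\{\mathcal Y_{k,5}-\mathcal X_{k,5}(\widehat L(T)+T_k)\}.$$

> **Algorithm 1.** Choose one option: (I) $\mathcal G=\mathcal A_0$, if this set is long; (II) any long set $\mathcal G$; (III) no set $\mathcal G$.
>
> **Step 0.** If $h>s\sqrt{\log p/n_*}$, replace $(\mathcal A,h)$ by $(\emptyset,0)$. In that case option (I) becomes option (II) with the same $\mathcal G$.
>
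> Put $\omega=\theta+\lambda_{\mathcal G}+\lambda_{\mathcal A_0}$ under (I) and (II), and $\omega=\sqrt p\,\theta+\lambda_{\mathcal A_0}$ under (III). Let $t_k=\lambda_k+\omega$, and let $C_1$ be the constant of Proposition 1.
>
> **Step 1.** Under (III), set $\widehat L=0$. Otherwise impose, for $k\in\mathcal G$,
> $$T_k\in\mathcal C,\quad\|\widehat L(T)\|_\infty\le C_1\omega,\quad\|\mathcal Z_k(T)\|_\infty\le C_1t_k,\quad\|\bar{\mathcal Z}(T)\|_\infty\le C_1\omega.\tag{4}$$
> Under (I), minimize $\|\bar T\|_1$ subject to (4) and $\max_k\|T_k-\bar T\|_1\le2h$. Under (II), minimize $\sum_k\alpha_kt_k\|T_k\|_1$ subject to (4). Set $\widehat L=\widehat L(T)$ at the minimizer, using $T=0$ if the program is infeasible.
>
> **Step 2.** Over $S,D_k\in\mathcal C$ with $\bar D=0$ and $\|D_k\|_1\le2h$, minimize
> $$\frac1{2m_{\mathcal A_0}}\sum_{k\in\mathcal A_0}\|\mathcal Y_{k,3}-\mathcal X_{k,3}(\widehat L+S+D_k)\|_F^2+2C_1\omega\|S\|_1.$$
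> Call the solution $(\tilde S,(\tilde D_k))$. Output $\widehat S=\tilde S+\widehat D$, where $\widehat D$ minimizes $\|\mathcal Y_{0,1}-\mathcal X_{0,1}(\widehat L+\tilde S+D)\|_F^2$ over $D\in\mathcal C$ with $\|D\|_1\le h$.

Each optimization is a linear or convex quadratic program of polynomial size.

### 3.1 Step 1: Removing the Low-rank Component

Let $\mathcal E$ stack $\mathcal E_{\mathcal G,8}$ and $\mathcal E_{\mathcal G,9}$. Put $U=W\mathcal E-R_\nu L$ under (I) and (II), and $U=-L$ under (III). Define $V$ by $\widehat L=L+U-V$, so that $V=0$ under (III).

**Theorem 1.** Let Assumptions 1–3 hold and let $h\le s\sqrt{\log p/n_*}$. With high probability, $\|U\|_\infty\lesssim\omega$ and

$$\|V\|_F^2\lesssim s\omega^2+\begin{cases}\psi(n_*)&\text{under (I)},\\ |\mathcal G|\,s\log p/n_{\mathcal G}&\text{under (II)}.\end{cases}$$

**Remark 1.** The Frobenius norm of $U$ may diverge. Proposition 1 shows that $U$ nevertheless perturbs the gradients in Step 2 only at the noise level. Only $V$ is paid for in Frobenius norm.

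### 3.2 Step 2: Transfer Learning for the Sparse Component

**Theorem 2.** Under Assumptions 1–3, with high probability,

$$\|\widehat S-S_0\|_F^2\lesssim\frac{s\log p}{n_{\mathcal A_0}}+\psi(n_*)+s\theta^2+\begin{cases}0&\text{under (I)},\\ |\mathcal G|\,s\log p/n_{\mathcal G}&\text{under (II)},\\ sp\theta^2&\text{under (III)}.\end{cases}$$

For fixed $K$ we have $n_*\asymp n_0$, and option (II) with all series gives (3). Option (I) gives (3) for every $K$ when $n_{\mathcal A_0}/|\mathcal A_0|\gtrsim n_0$.

**Remark 2.** The bounds of MS do not track $K$, so we compare at fixed $K$. Theorem 2 removes the last term of (1) and the factor $1\vee h^4$. It also caps the transfer error at the target-only rate.

Condition (2) implies that the set of all series is long. The requirement $n_k\gtrsim d\log p$ makes explicit the sample size for restricted eigenvalues in each series, which the proofs of MS also use. Given this requirement, (2) and their choice $\theta=o(\sqrt{p/N})$ imply $d\theta^2\le1$.

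The gain can be polynomial even when (2) holds. Take $K=2$, $r=s=1$, $h=0$, $\theta=1/p$ and $(n_0,n_{\mathcal A_0},N)=(p^{0.5},p,p^{1.6})$. Then (1) is of order $p^{-0.7}$, while (3) is of order $p^{-1}\log p$.

### 3.3 Minimax Optimality

Call $\mathcal R$ a *lower bound* if

$$\inf_{\widehat S}\sup\mathbb P(\|\widehat S-S_0\|_F^2\ge c\mathcal R)\ge1/4,$$

where the supremum is over models satisfying Assumptions 1 and 2.

**Theorem 3.** Fix $\gamma\in(0,1)$. Let Assumption 3 hold with $\kappa\ge8$, $r\ge1$, $s\le p$ and $p\ge p_0(\gamma)$. The following are lower bounds, with $c=c(\gamma)>0$.

(a) $s\log p/n_{\mathcal A_0}+\psi(n_0)+(s\theta^2\wedge1)$. The first two terms remain even if $L$ is known.

(b) $sp\theta^2\wedge1$, if $N\le p^{1-\gamma}$.

(c) $s\{p\theta^2\wedge(\log p/m)^2\}$, if $n_{\mathcal A_0}\vee Ks^2\le p^{1-\gamma}$ and every non-informative series has length at most $m$, where $m\ge s\log p$.

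Part (b) parallels the result of Verzelen and Gassiat (2018) on signal-to-noise ratios under an unknown design covariance. Bradic et al. (2022) and Lu (2026) study single coefficients of dense regressions. Here the nuisance must also be entrywise bounded. Part (c) adapts the hidden sparse covariance perturbation of Cai and Guo (2017). It allows $N\gg p\log p$, so some extra term is necessary under option (II) when $K$ grows.

**Corollary 1.** In the setting of Theorem 3, suppose $n_*\gtrsim n_0$ and $s\theta^2\le1$. The minimax rate in probability is the right side of (3) under any one of these conditions:

- $\mathcal A_0$ is long;
- $N\ge C_0p\Lambda$ and $(K+1)n_{\mathcal A_0}\lesssim N$, the latter being automatic for fixed $K$;
- $\theta\lesssim1/p$, the scaling of Basu et al. (2019), with no condition on $N$.

If instead $N\le p^{1-\gamma}$ and $sp\theta^2\le1$, the minimax rate is the right side of (3) with $sp\theta^2$ in place of $s\theta^2$.

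**Remark 3.** The conditions of MS do not make $s\theta^2$ negligible. Take $K=2$, $r=s=1$, $h=0$, $\theta^2=p^{-0.36}$ and $(n_0,n_{\mathcal A_0},N)=(p^{0.2},p^{0.4},p^{1.35})$. Then (2) holds and $\theta=o(\sqrt{p/N})$. Yet (1) is of order $p^{-0.4}\log p$, which is below the lower bound (a).

## 4 DISCUSSION

For a fixed number of series, the unknown shared component costs $s\theta^2$ once $N\gtrsim p\log p$. It costs $sp\theta^2$ when $N\le p^{1-\gamma}$, as long as this quantity is bounded. The rank is irrelevant in both regimes.

Three cases are not settled in general:

- the window between these two thresholds;
- the gap between option (II) and Theorem 3(c) when there are many short non-informative series;
- informative series that are on average much shorter than the target.

The ninefold splitting affects only constants. We have not studied its numerical performance.

## References

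Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation. *Ann. Statist.* 40.

Basu, S., Li, X. and Michailidis, G. (2019). Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Trans. Signal Process.* 67.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.* 45.

Chen, K. and Zhu, Q. (2026). Private federated learning for high-dimensional time series. arXiv:2604.07135.

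Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Fan, Z., Zhang, X., Li, G. and Wang, D. (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

Gao, F. and Wang, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.* 50.

He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*.

Jain, P., Kowshik, S., Nagaraj, D. and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. arXiv:2103.05896.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression. *J. R. Stat. Soc. B* 84.

Li, S., Zhang, L., Cai, T. T. and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *J. Amer. Statist. Assoc.* 119.

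Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data. *Ann. Statist.* 40.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Ma, M. and Safikhani, A. (2025). Transfer learning for high-dimensional reduced rank time series models. arXiv:2504.15691.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

# Appendix

## A Prior Knowledge for the VAR Model

Throughout, generic constants do not depend on $C_0$, which is chosen last.

**Covariances.** By Assumption 1 and Proposition 2.3 of Basu and Michailidis (2015), the covariance matrix of any finite stretch of a series has eigenvalues in $[\kappa^{-1},\kappa]$. So do $\Gamma_k=\operatorname{Var}(X_t^{(k)})$ and the Schur complement $\Sigma_k$. The identity $\Gamma_k=B_k'\Gamma_kB_k+\Sigma_k$ gives $\|\Gamma_k^{1/2}B_k\Gamma_k^{-1/2}\|_2^2\le1-\kappa^{-2}$. Hence

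$$\|B_k\|_2\le\kappa,\qquad\|\Gamma_kB_k^g\Gamma_k^{-1}\|_2\le\kappa(1-\kappa^{-2})^{g/2}.\tag{5}$$

Restricting $S_k=B_k-L$ to its support gives $\|S_ke_j\|_2\le\kappa+\sqrt d\,\theta\le2\kappa$. Thus $\|Le_j\|_2\le3\kappa$ and $\|S_ke_j\|_1\le2\kappa\sqrt d$. By Assumption 3, all averages of the $S_k$, and all differences of two such averages, lie in $\mathcal C$.

**Concentration.** Let $\widehat\Gamma$ be the normalized Gram matrix of a fixed set of $m$ design rows. Their projections on a unit vector form a Gaussian vector with covariance at most $\kappa I$. For unit $u,v$, the Hanson–Wright inequality and polarization give

$$\mathbb P\{|u'(\widehat\Gamma-\mathbb E\widehat\Gamma)v|>C(\sqrt{x/m}+x/m)\}\le4e^{-x}.\tag{6}$$

Order all transitions by segment, then by series, then by time. Call weights $c_i$ *predictable* if $c_i$ depends only on the initial states and on innovations preceding the $i$-th. The $i$-th design row has this property. For predictable weights and any coordinate $j$, the Gaussian exponential supermartingale gives

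$$\mathbb P\Big\{\Big|\sum_ic_i\epsilon_{ij}\Big|>\sqrt{2\kappa vx},\ \sum_ic_i^2\le v\Big\}\le2e^{-x}.\tag{7}$$

**Deterministic inequalities.** For $M\in4\mathcal C$ and any nonempty $\mathcal B$,

$$\lambda_{\mathcal B}^2\|M\|_{1,2}^2\le4\lambda_{\mathcal B}\|M\|_1\wedge\|M\|_1^2.\tag{8}$$

Let $\bar S$ be the average over $\mathcal A_0$, so that $\|\bar S-S_0\|_1\le h$. Splitting along the support of $S_0$ gives

$$\|\bar S\|_1-\|\bar S+M\|_1\le2\sqrt s\|M\|_F+2h-\|M\|_1.\tag{9}$$

Suppose $h\le s\sqrt{\log p/n_*}$. Then $\psi(n_*)=h^2\wedge h\sqrt{\log p/n_*}\ge h^2/s$. Also $\omega h\le s\omega^2+h^2/s$, and $\sum_{k\in\mathcal B}\alpha_k\lambda_k^2\le2|\mathcal B|\lambda_{\mathcal B}^2$ for every $\mathcal B$. Therefore

$$\omega h+\Big\{h^2\wedge h\Big(t_0+\sum_{k\in\mathcal A_0}\alpha_kt_k\Big)\Big\}\lesssim s\omega^2+\psi(n_*).\tag{10}$$

## B Useful Lemmas with Proofs

In Lemmas 1 and 3, the bounds hold simultaneously for all segments $a$ and for $\mathcal B$ equal to $\mathcal G$, $\mathcal A_0$ or any singleton.

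**Lemma 1.** With high probability,

$$\|\widehat\Gamma_{\mathcal B,a}\|_\infty\le2\kappa,\quad\|\widehat\Gamma_{\mathcal B,a}-\mathbb E\widehat\Gamma_{\mathcal B,a}\|_2\lesssim\sqrt{\frac p{n_{\mathcal B}}}+\frac p{n_{\mathcal B}},\quad\frac{\|\mathcal X_{\mathcal B,a}'\mathcal E_{\mathcal B,a}\|_\infty}{m_{\mathcal B}}\lesssim\lambda_{\mathcal B}.$$

Moreover, $\widehat\Gamma_{\mathcal G,a}$ and $H_i=\mathcal X_{[i]}'\mathcal X_{[i]}/b$, $1\le i\le\nu$, have eigenvalues in $[1/(2\kappa),2\kappa]$.

**Proof.** For the entrywise bounds, use (6) and (7) with $x=10\log p$ and a union bound. For the operator norms, use (6) with $x=13p$ on a $1/4$-net of the sphere with at most $9^p$ points. The last claim follows in the same way, since $b\ge cC_0p$. ∎

**Lemma 2.** Let $a\in\{1,3,5\}$, and let the matrix $M$ be a function of the observations $X_t^{(k)}$ with $t\ge(a+1)m_k$, $0\le k\le K$. With high probability, $\|\mathcal X_{k,a}Me_j\|_2^2\lesssim m_k\|Me_j\|_2^2$ for all $k,j$.

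**Proof.** Condition on these observations and put $t'=(a+1)m_k$. By the Markov property and independence of the series, the rows of $\mathcal X_{k,a}$ are jointly Gaussian with covariance at most $\kappa I$. Their means are $\Gamma_kB_k^g\Gamma_k^{-1}X_{t'}^{(k)}$ with $g>m_k$.

With high probability $\|X_{t'}^{(k)}\|_2\lesssim\sqrt p$ for all $k$. By (5) and Assumption 3, every mean then has norm at most one. For a column $v$ of $M$, Gaussian concentration gives

$$\|\mathcal X_{k,a}v\|_2\le\{\sqrt{m_k}+\sqrt\kappa(\sqrt{m_k}+\sqrt{2x})\}\|v\|_2$$

with conditional probability at least $1-e^{-x}$. Take $x=10\log p$ and a union bound. ∎

**Lemma 3.** Fix $\varepsilon>0$ and let $C_0\ge C(\kappa,\varepsilon)$. With high probability, for all matrices $M$ and $M_k$,

$$\Big|\sum_{k\in\mathcal B}\alpha_k\langle M+M_k,(\widehat\Gamma_{k,a}-\Gamma_k)(M+M_k)\rangle\Big|\le\varepsilon\Big(\|M\|_F^2+\sum_k\alpha_k\|M_k\|_F^2\Big)+C_\varepsilon\Big(\lambda_{\mathcal B}^2\|M\|_{1,2}^2+\sum_k\alpha_k\lambda_k^2\|M_k\|_{1,2}^2\Big).$$

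If $\mathcal B$ is long, the term $\lambda_{\mathcal B}^2\|M\|_{1,2}^2$ can be omitted.

**Proof.** Let $\eta\in(0,1)$ be small, and take $C_0$ so large that $\eta m_k\ge\log p$ for all $k$. Put $q_{\mathcal B}=p$ if $p\le\eta m_{\mathcal B}$, which covers long sets. Otherwise put $q_{\mathcal B}=\lfloor\eta m_{\mathcal B}/\log p\rfloor$. The set $\mathcal K_{\mathcal B}$ of $q_{\mathcal B}$-sparse unit vectors has a $1/4$-net, built support by support, with at most $e^{4\eta m_{\mathcal B}}$ points. Write $E_k=\widehat\Gamma_{k,a}-\Gamma_k$.

*Diagonal terms.* By (6) with $x=20\eta m_{\mathcal B}$, with probability at least $1-4p^{-12}$,

$$\sup_{u,v\in\mathcal K_{\mathcal B}}|u'\bar Ev|\le C\sqrt\eta.\tag{11}$$

Let $\Omega_k$ be this event for the singleton $\{k\}$.

*Cross terms.* Put $\zeta_k(v)=\sup_{u\in\mathcal K_{\{k\}}}|u'E_kv|$. For a fixed unit $v$ and all $x\ge0$, we claim that

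$$\mathbb P\{m_k\zeta_k(v)^2\mathbf 1_{\Omega_k}>C(\eta m_k+x)\}\le4e^{-x}.$$

For $x\le m_k$, apply (6) on the net. For $x>m_k$, Cauchy–Schwarz gives $\zeta_k(v)\le C(v'\widehat\Gamma_{k,a}v)^{1/2}+\kappa$ on $\Omega_k$, and (6) bounds $v'\widehat\Gamma_{k,a}v$ by $Cx/m_k$. This proves the claim.

Integrating the tail yields

$$\mathbb E\exp\{m_k\zeta_k(v)^2\mathbf 1_{\Omega_k}/(2C)\}\le5e^{\eta m_k/2}\le e^{3\eta m_k}.$$

The series are independent, so $\sum_k\alpha_k\zeta_k(v)^2\mathbf 1_{\Omega_k}\le40C\eta$ with probability at least $1-e^{-17\eta m_{\mathcal B}}$. The map $v\mapsto(\sum_k\alpha_k\zeta_k(v)^2)^{1/2}$ is a seminorm. Intersecting with all $\Omega_k$ and using the net, we obtain with high probability

$$\sup_{v\in\mathcal K_{\mathcal B}}\sum_k\alpha_k\zeta_k(v)^2\le C'\eta.\tag{12}$$

*General vectors.* Put $[v]_{\mathcal B}=\|v\|_2+\|v\|_1/\sqrt{q_{\mathcal B}}$, omitting the second term if $q_{\mathcal B}=p$. Sorting the coordinates writes $v$ as a sum of $q_{\mathcal B}$-sparse vectors whose norms add up to at most $[v]_{\mathcal B}$. By (11), (12) and Cauchy–Schwarz,

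$$\Big|\sum_k\alpha_k(v+v_k)'E_k(v+v_k)\Big|\le C\sqrt\eta\Big([v]_{\mathcal B}^2+\sum_k\alpha_k[v_k]_{\{k\}}^2\Big).$$

Use $[v]_{\mathcal B}^2\le2\|v\|_2^2+C\eta^{-1}\lambda_{\mathcal B}^2\|v\|_1^2$, sum over columns, and choose $\eta$ small. ∎

The next lemma is used only for the lower bounds.

**Lemma 4.** Fix $\gamma\in(0,1)$. Let $J=\lceil1/\gamma\rceil$, $q=\lfloor p/(J+3)\rfloor$ and $n=\lceil3p^{1-\gamma}\rceil$. Take independent $f_0,\dots,f_J\sim N(0,I_n)$, vectors $v_1,\dots,v_J$ uniform on $\{\pm q^{-1/2}\}^q$, and standard Gaussian $n\times q$ matrices $\Xi_i$. Put $Z_i=(f_{i-1}+f_i)v_i'+\Xi_i$ and $Z=(Z_1,\dots,Z_J)$. As $p\to\infty$, the total variation distance between $(Z,f_0,f_J)$ and $(Z,f_0,-f_J)$ tends to zero.

**Proof.** At a cost $o(1)$, condition each $f_i$ to lie in the open ball $\mathbb B$ of radius $2\sqrt n$. Let $z_{ia}$ be the columns of $Z_i$. Integrating out the $v_i$, the density of $(f_0,\dots,f_J)$ given $Z$ is proportional on $\mathbb B^{J+1}$ to

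$$\exp\Big\{-\frac12\sum_{i=0}^J\|f_i\|_2^2+\sum_{i=1}^J\Phi_i(f_{i-1}+f_i)\Big\},\qquad\Phi_i(g)=-\frac{\|g\|_2^2}2+\sum_{a=1}^q\log\cosh\frac{g'z_{ia}}{\sqrt q}.\tag{13}$$

We have

$$\nabla^2\Phi_i(g)=\frac{Z_iZ_i'}q-I-\frac1q\sum_a\tanh^2\Big(\frac{g'z_{ia}}{\sqrt q}\Big)z_{ia}z_{ia}'.$$

Let $M=\lceil\sqrt{nq}\rceil$, and note that $\|Z_i-\Xi_i\|_2\le4\sqrt n$. Gaussian singular value bounds and a union bound show that, with probability $1-o(1)$, for every $i$:

- $\|Z_iZ_i'/q-I\|_2\le C\sqrt{n/q}$;
- every submatrix of $M$ columns of $Z_i$ has squared norm at most $CM\log q$.

Fix such a $Z$. For $g\in2\mathbb B$ we have $\sum_a(g'z_{ia})^2/q\le32n$. All but the $M$ largest summands are therefore at most $32n/M$. Using $\tanh^2x\le1\wedge x^2$, we get

$$\sup_{g\in2\mathbb B}\|\nabla^2\Phi_i(g)\|_2\le\delta:=C\sqrt{n/q}\,\log q=o(1).$$

Thus (13) is $\frac12$-strongly log-concave for large $p$. It also defines a Markov chain. Let $P_i(f,\cdot)$ be the law of $f_i$ given $f_{i-1}=f$. By Prékopa's theorem this law is again $\frac12$-strongly log-concave. Every such law $P$ satisfies the logarithmic Sobolev and transport inequalities (Bobkov and Ledoux, 2000)

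$$\mathrm{KL}(Q\|P)\le\int\|\nabla\log(dQ/dP)\|_2^2\,dQ,\qquad\mathcal W_2^2(Q,P)\le4\,\mathrm{KL}(Q\|P),$$

where $\mathcal W_2$ is the quadratic Wasserstein distance.

The log density ratio of $P_i(f,\cdot)$ to $P_i(\tilde f,\cdot)$ is $\Phi_i(f+\cdot)-\Phi_i(\tilde f+\cdot)$ plus a constant. Its gradient has norm at most $\delta\|f-\tilde f\|_2$. So these two laws have divergence at most $\delta^2\|f-\tilde f\|_2^2$, and squared Wasserstein distance at most four times that.

Start two chains at arbitrary points of $\mathbb B$. Couple the first $J-1$ steps optimally, and use convexity of the divergence at the last step. The two laws of $f_J$ then have divergence at most $16n\delta^2(4\delta^2)^{J-1}$, which is $o(1)$ because $\gamma J\ge1$.

By Pinsker's inequality, the law of $f_J$ given $(Z,f_0)$ is uniformly within $o(1)$ of its law given $Z$. The latter is symmetric because (13) is even. ∎

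## C Propositions with Their Proofs

Put $\xi_{k,a}=m_k^{-1}\mathcal X_{k,a}'\mathcal E_{k,a}-\widehat\Gamma_{k,a}U$.

**Proposition 1.** There is $C_1=C_1(\kappa)$ such that, with high probability, for all $k$, $a\in\{1,3,5\}$ and $\mathcal B\in\{\mathcal G,\mathcal A_0\}$,

$$\theta+\|U\|_\infty\le C_1\omega,\qquad\|\xi_{k,a}\|_\infty\le C_1t_k,\qquad\Big\|\sum_{k\in\mathcal B}\alpha_k\xi_{k,a}\Big\|_\infty\le C_1\omega.$$

Under (I) and (II), also $m_{\mathcal G}\|W_+\|_2^2\le C/C_0$.

**Proof.** Consider (I) and (II) first. The matrices $H$ and $\widehat\Gamma_{\mathcal G,8}$ have the same mean, so Lemma 1 gives

$$\|R_0\|_2=\|H^{-1}(H-\widehat\Gamma_{\mathcal G,8})\|_2\lesssim\sqrt{p/n_{\mathcal G}}.$$

Since $R_i=R_{i-1}(I-H_i/(2\kappa))$, we have $\|R_i\|_2\le(1-1/(4\kappa^2))^i\|R_0\|_2$. By the definitions of $\nu$, $\Lambda$ and $b$,

$$\|R_\nu\|_2\le e^{-\Lambda}\|R_0\|_2\lesssim\lambda_{\mathcal G}+\lambda_{\mathcal A_0},\qquad\|W_+\|_2^2\le\sum_{i=1}^\nu\frac{\|R_{i-1}\|_2^2}{2\kappa b}\le\frac C{C_0m_{\mathcal G}}.$$

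Also $\|W_0\|_2^2\lesssim1/m_{\mathcal G}$, so $\|W\|_2^2\lesssim1/m_{\mathcal G}$.

Each column of $W$ depends only on its own design row and on earlier ones. Hence $v'W$ is predictable for any vector $v$ determined by segments 1–5. Applying (7) to $v/\|v\|_2$ gives $|v'W\mathcal Ee_j|\lesssim\lambda_{\mathcal G}\|v\|_2$. Take $v=e_i$ and $v=\widehat\Gamma_{\mathcal B,a}e_i$, where $\mathcal B$ may also be a singleton. By Lemma 1,

$$\|\widehat\Gamma_{\mathcal B,a}e_i\|_2^2\le2\kappa\|\widehat\Gamma_{\mathcal B,a}\|_2\lesssim1+p/n_{\mathcal B}.$$

Since $p\le n_{\mathcal G}$, a union bound gives

$$\|W\mathcal E\|_\infty\lesssim\lambda_{\mathcal G},\qquad\|\widehat\Gamma_{\mathcal B,a}W\mathcal E\|_\infty\lesssim\lambda_{\mathcal G}+\lambda_{\mathcal B}.$$

The remaining part of $U$ is $-M$, where $M=R_\nu L$ under (I) and (II), and $M=L$ under (III). In each case $\max_j\|Me_j\|_2\lesssim\omega$, and Lemma 2 applies to $M$. By Cauchy–Schwarz,

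$$|e_i'\widehat\Gamma_{k,a}Me_j|\le\sqrt{2\kappa/m_k}\,\|\mathcal X_{k,a}Me_j\|_2\lesssim\omega.$$

Adding the bound on $\mathcal X_{\mathcal B,a}'\mathcal E_{\mathcal B,a}$ from Lemma 1 completes the proof. ∎

**Proposition 2.** With high probability, $(S_k)_{k\in\mathcal G}$ satisfies (4), and the following holds for every $T$ satisfying (4). Put $\Delta_k=T_k-S_k$ and $V=L+U-\widehat L(T)$. Let $\Delta_\circ$ be either $0$ or $\bar\Delta$, and put $y_k=\|\Delta_k-\Delta_\circ\|_1$. Then

$$x^2:=\sum_{k\in\mathcal G}\alpha_k\|\Delta_k\|_F^2+\|V\|_F^2\ \lesssim\ \Pi:=\omega\|\Delta_\circ\|_1+\sum_{k\in\mathcal G}\alpha_k(t_ky_k\wedge y_k^2).$$

**Proof.** At the true parameters, $\widehat L(S)=L+U$ and $\mathcal Z_k(S)=\xi_{k,5}$. Feasibility therefore follows from Proposition 1.

Put $u_k=\Delta_k-V$ and $g=\sum_k\alpha_k\widehat\Gamma_{k,5}u_k$. Since $\mathcal Z_k(S)-\mathcal Z_k(T)=\widehat\Gamma_{k,5}u_k$, the constraints give

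$$\|V\|_\infty\le2C_1\omega,\qquad\|\widehat\Gamma_{k,5}u_k\|_\infty\le2C_1t_k,\qquad\|g\|_\infty\le2C_1\omega.\tag{14}$$

Write $Q_a(u)=\sum_k\alpha_k\langle u_k,\widehat\Gamma_{k,a}u_k\rangle$, and let $Q$ be the same form with $\Gamma_k$. For either choice of $\Delta_\circ$,

$$\sum_k\alpha_k\|\Delta_k\|_F^2=\|\Delta_\circ\|_F^2+\sum_k\alpha_k\|\Delta_k-\Delta_\circ\|_F^2.$$

Apply Lemma 3 to the long set $\mathcal G$ with $M=\Delta_\circ+cV$ and $M_k=\Delta_k-\Delta_\circ\in4\mathcal C$. By (8),

$$|(Q_a-Q)(\Delta+cV)|\le2\varepsilon x^2+C_\varepsilon\Pi,\qquad c\in\{0,\pm1\}.\tag{15}$$

We also use the following inequality for $t,y,z\ge0$, checked separately for $t\le y$ and $t>y$:

$$C(t\wedge z)y\le z^2/4+C'(ty\wedge y^2).\tag{16}$$

*Lower bound on $Q_5(u)$.* By (14) and (16),

$$|\langle V,\bar\Delta\rangle|\le2C_1\omega\|\Delta_\circ\|_1+\sum_k\alpha_k(2C_1\omega\wedge\|V\|_F)y_k\le x^2/4+C\Pi.$$

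Thus $\sum_k\alpha_k\|u_k\|_F^2=x^2-2\langle V,\bar\Delta\rangle\ge x^2/2-C\Pi$. With (15), this gives

$$Q_5(u)\ge x^2/(2\kappa)-2\varepsilon x^2-C_\varepsilon\Pi.\tag{17}$$

*Upper bound on $Q_5(u)$.* Decompose

$$Q_5(u)=\langle\Delta_\circ,g\rangle+\sum_k\alpha_k\langle\Delta_k-\Delta_\circ,\widehat\Gamma_{k,5}u_k\rangle-\langle V,g\rangle.$$

The first term is at most $C\Pi$. By Cauchy–Schwarz, $\|\widehat\Gamma_{k,5}u_k\|_\infty^2\le2\kappa\langle u_k,\widehat\Gamma_{k,5}u_k\rangle$. Together with (14) and (16), this bounds the second term by $Q_5(u)/4+C\Pi$.

For the third term, note that $V=H^{-1}\sum_k\alpha_k\widehat\Gamma_{k,8}\Delta_k+W_+\mathcal X_9[\Delta]$. Therefore

$$g=\sum_k\alpha_k(\widehat\Gamma_{k,5}-\widehat\Gamma_{k,8})\Delta_k+(H-\widehat\Gamma_{\mathcal G,5})V-HW_+\mathcal X_9[\Delta].$$

We bound the inner product of $V$ with each of these three parts, taking $C_0$ large.

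- The first equals $\frac14\{(Q_5-Q_8)(\Delta+V)-(Q_5-Q_8)(\Delta-V)\}$. By (15), its absolute value is at most $2\varepsilon x^2+C_\varepsilon\Pi$.
- The second is at most $C\sqrt{p/n_{\mathcal G}}\,x^2\le\varepsilon x^2$ in absolute value, by Lemma 1.
- The third is at most $\varepsilon xQ_9(\Delta)^{1/2}$ in absolute value, by Proposition 1. By (15), this is at most $C\varepsilon x^2+C_\varepsilon\Pi$.

Hence $Q_5(u)\le C\varepsilon x^2+C_\varepsilon\Pi$. Compare with (17) and take $\varepsilon=\varepsilon(\kappa)$ small. ∎

## D Proof of Theorems

### D.1 Proof of Theorem 1

The bound on $U$ is in Proposition 1.

Under (I), the truth is feasible, so $\|\bar T\|_1\le\|\bar S\|_1$. Then (9) gives $\|\bar\Delta\|_1\le2\sqrt s\,x+2h$. Apply Proposition 2 with $\Delta_\circ=\bar\Delta$, for which $y_k\le4h$. By (10),

$$x^2\lesssim\omega\sqrt s\,x+s\omega^2+\psi(n_*),$$

and so $x^2\lesssim s\omega^2+\psi(n_*)$.

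Under (II), take $\Delta_\circ=0$. Minimality and the sparsity of each $S_k$ give

$$\Pi\le\sum_k\alpha_kt_k\|\Delta_k\|_1\le2\sqrt s\sum_k\alpha_kt_k\|\Delta_k\|_F\le2x\Big(s\sum_k\alpha_kt_k^2\Big)^{1/2}.$$

Hence $x^2\lesssim s\omega^2+s|\mathcal G|\lambda_{\mathcal G}^2$. In both cases $\|V\|_F\le x$. ∎

### D.2 Proof of Theorem 2

First suppose $h\le s\sqrt{\log p/n_*}$. Sums and the form $Q_3$ now run over $\mathcal A_0$. Put $\mathcal R=s\omega^2+\psi(n_*)+\|V\|_F^2$. By Theorem 1 and the definition of $\omega$, it suffices to show $\|\widehat S-S_0\|_F^2\lesssim\mathcal R$.

*The pooled fit.* Let $M=\tilde S-\bar S$ and $M_k=\tilde D_k-(S_k-\bar S)$, and write $M_\bullet=(M_k)_k$. Then $\sum_k\alpha_kM_k=0$ and $\|M_k\|_1\le4h$. Up to an additive constant, the objective is

$$\tfrac12Q_3(M+M_\bullet-V)-\Big\langle\sum_k\alpha_k\xi_{k,3},M\Big\rangle-\sum_k\alpha_k\langle\xi_{k,3},M_k\rangle+2C_1\omega\|\bar S+M\|_1.$$

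Compare the minimizer $(M,M_\bullet)$ with the feasible points $(0,0)$ and $(0,M_\bullet)$. Proposition 1 and (9) give

$$Q_3(M+M_\bullet-V)+\omega\|M\|_1\lesssim Q_3(V)+\omega\sqrt s\|M\|_F+\omega h+\Big\{h\sum_k\alpha_kt_k\wedge Q_3(M_\bullet)\Big\}.$$

The matrix $V$ depends only on segments 5–9, so Lemma 2 gives $Q_3(V)\lesssim\|V\|_F^2$. Lemma 1 gives $Q_3(M_\bullet)\le2\kappa(4h)^2$. By (10),

$$Q_3(M+M_\bullet)+\omega\|M\|_1\lesssim\mathcal R+\omega\sqrt s\|M\|_F.$$

Since the $M_k$ average to zero, $\sum_k\alpha_k\|M+M_k\|_F^2=\|M\|_F^2+\sum_k\alpha_k\|M_k\|_F^2$. Lemma 3 with $\varepsilon\le1/(2\kappa)$, together with (8) and (10), yields

$$\|M\|_F^2\lesssim Q_3(M+M_\bullet)+\omega\|M\|_1+\mathcal R.$$

The last two displays imply $\|M\|_F^2\lesssim\mathcal R$.

*The target correction.* Let $P=\widehat D-(S_0-\bar S)$. Then $\widehat S-S_0=M+P$ and $\|P\|_1\le2h$. Comparison with the feasible point $S_0-\bar S$ gives

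$$m_0^{-1}\|\mathcal X_{0,1}(P+M-V)\|_F^2\le m_0^{-1}\|\mathcal X_{0,1}(M-V)\|_F^2+4C_1t_0h.$$

The matrix $M-V$ depends only on segments 3–9. Lemma 2 therefore gives $m_0^{-1}\|\mathcal X_{0,1}P\|_F^2\lesssim\mathcal R+t_0h$. Lemma 3 for $\mathcal B=\{0\}$ and (8) give $\|P\|_F^2\lesssim\mathcal R+t_0h$. Also $\|P\|_F^2\le4h^2$. By (10), $\|P\|_F^2\lesssim\mathcal R$, as required.

*Large $h$.* If $h>s\sqrt{\log p/n_*}$, then $\psi(n_*)=s\log p/n_*$. Step 0 does not increase $\Lambda$, so long sets remain long. Apply the case just proved with $(\mathcal A,h)=(\emptyset,0)$. Its leading term $s\log p/n_0$ is at most the original $\psi(n_*)$. If option (I) became option (II), the additional term $|\mathcal A_0|s\log p/n_{\mathcal A_0}$, for the original $\mathcal A_0$, is also at most $\psi(n_*)$. ∎

### D.3 Proof of Theorem 3

*Reduction to regression.* Let $(z,y)$ be centered Gaussian with covariance $\Omega$ and $\mathbb E(y\mid z)=\beta'z$. Take independent copies $(z_t,y_t)$ and put $X_t=(z_t,y_{t-1})$, padding to dimension $p$ with standard white noise.

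This is a stable VAR whose only nonzero transition block is $\beta$. Apart from the padding, $2\pi$ times its spectral density is unitarily equivalent to $\Omega$. So Assumption 1 holds if the eigenvalues of $\Omega$ lie in $[1/8,8]$. A series of length $n_k$ is a function of at most $3n_k$ copies, and we may give these copies to the estimator.

**(a)** Let $q=\lfloor p/2\rfloor$, $z\sim N(0,I_q)$ and $y\mid z\sim N(\beta'z,I_q)$ with $\|\beta\|_2\le1$. The eigenvalues of $\Omega$ then lie in $[1/4,4]$.

For an integer $1\le u\le q/2$, a number $a\le1$ and an injection $\pi:[u]\to[q]$, put $\beta_\pi=a\sum_{j\le u}e_{\pi(j)}e_j'$. There are at least $(q/2)^u$ injections. A Hamming ball of radius $u/2$ contains at most $2^uq^{u/2}$ of them. Hence there are at least $(\sqrt q/4)^u$ such matrices with pairwise squared distance at least $ua^2$. The divergence between any two is at most $ua^2$ per copy.

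By Fano's inequality, $ua^2$ is a lower bound if the total length $n'$ of the series depending on $\pi$ satisfies $n'a^2\le c\log p$. We use this twice, with $L=0$ and all unspecified $S_k$ equal to zero.

- Take $S_k=\beta_\pi$ for $k\in\mathcal A_0$, with $a=c\lambda_{\mathcal A_0}$ and $u=s\wedge\lfloor q/2\rfloor$. This gives $s\log p/n_{\mathcal A_0}$.
- For $h>0$, take $S_0=\beta_\pi$, with $a=c(h\wedge\lambda_0)$ and $u=\lfloor h/(h\wedge\lambda_0)\rfloor\wedge s\wedge\lfloor q/2\rfloor$. Then $ua\le h$ and $ua^2\asymp\psi(n_0)$.

For the last term we argue as in Agarwal et al. (2012). Let $\beta$ have $u=s\wedge q$ entries equal to $\theta\wedge u^{-1/2}$ in one row, and zeros elsewhere. The choices $(L,S_k)=(\beta,0)$ for all $k$ and $(L,S_k)=(0,\beta)$ for all $k$ give the same law. So $s\theta^2\wedge1$ is a lower bound. The sum of the three terms is at most three times their maximum.

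**(b)** Take $J,q,v_i$ as in Lemma 4. Let $u=s\wedge q$, $\tau=\sqrt q\,\theta\wedge u^{-1/2}$ and $\sigma\in\{\pm1\}$. With independent standard normal scalars $\phi_0,\dots,\phi_J$ and independent noises, define

$$z_0=\phi_0,\qquad z_i=(\phi_{i-1}+\phi_i)v_i+N(0,I_q)\ \ (1\le i\le J),\qquad y=\sigma\tau\phi_J\mathbf 1_u+N(0,I_u).$$

The loading matrix of the $\phi_i$ has squared norm at most $6$, so $\Omega\preceq7I$. Subtracting $z_0v_1$ from $z_1$ is a linear map of norm at most $2$, and its output has covariance at least $I$. So $\Omega\succeq I/4$.

Write $\mathbb E(\phi_J\mid z)=c_0z_0+\sum_{i\ge1}c_iv_i'z_i$. The normal equations are

$$c_0+c_1=0,\qquad c_{i-1}+3c_i+c_{i+1}=0\ \ (1\le i<J),\qquad c_{J-1}+3c_J=1.$$

Their solution depends only on $J$. If $c_0$ were zero, all $c_i$ would vanish, contradicting the last equation. The independent noises also give $\sum_{i\ge1}c_i^2\le\operatorname{Var}\mathbb E(\phi_J\mid z)\le1$.

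Thus $\beta=L+S$, where $S$ has $u$ entries equal to $\sigma\tau c_0$ in the row of $z_0$. The nonzero block of $L$ is $l\mathbf 1_u'$, with $l=\sigma\tau(c_iv_i)_{i=1}^J$. This $L$ has rank at most one and $\|L\|_\infty\le\theta$.

Give all series these parameters, and average over the $v_i$. The data are then a fixed randomization of $(Z,f_0,\sigma f_J)$ from Lemma 4. So the laws for $\sigma=\pm1$ are at total variation distance $o(1)$. The two values of $S_0$ are at squared distance $4c_0^2u\tau^2\gtrsim sp\theta^2\wedge1$. Le Cam's two-point argument proves (b).

**(c)** Put $\rho^2=\gamma\log p/(60m)$, so that $u\rho^2\le1/60$. For $k\in\mathcal A_0$, use the construction of (b) with $\tau=\sqrt q\,\theta\wedge\rho^2$. Then $\|l\|_2\le\rho^2$. At least $q$ coordinates are unused. Form from them $u$ blocks of $\lfloor q/u\rfloor$ additional predictors $w$.

For each non-informative series, independently choose a uniform index $a_j$ in block $j$, for $j\le u$. Let all coordinates, including $z=(z_1,\dots,z_J)$ and $y$, be independent standard normal, and then add to $w_{a_j}$ the shift

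$$\mu_j=\rho y_j-(1+\rho^2)\,l'z/\rho.$$

We have $\operatorname{Var}(\mu_j)\le5\rho^2$. Since $5u\rho^2\le1$, the eigenvalues of $\Omega$ lie in $[1/4,4]$. Moreover,

$$\mathbb E(y_j\mid z,w)=l'z+\frac{\rho}{1+\rho^2}w_{a_j}.$$

So this series has the same $L$, and its sparse part has one entry in each of $u$ columns.

Compare its law with the standard Gaussian law. Suppose two index choices agree exactly on a set $I\subseteq[u]$. The inner product of their likelihood ratios for one copy is $\mathbb E\exp(\sum_{j\in I}\mu_j^2)$. By Hölder's inequality, this is at most $(1-10|I|\rho^2)^{-1/2}\le e^{10|I|\rho^2}$. For $3m$ copies, the mixture over indices therefore satisfies

$$1+\chi^2\le\big(1+p^{\gamma/2}/\lfloor q/u\rfloor\big)^u.$$

The divergence of all non-informative series together from pure noise is at most $2Ks^2p^{\gamma/2}/q=o(1)$, uniformly in $(\sigma,v)$. They may thus be replaced by pure noise at a cost $o(1)$ in total variation. The argument of (b) gives the lower bound $u\tau^2\gtrsim s\{p\theta^2\wedge(\log p/m)^2\}$. ∎

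### D.4 Proof of Corollary 1

The lower bounds are Theorem 3(a) and (b). For the upper bounds, use option (I) in the first case and option (II) with all series in the second.

In the third case we may assume that $\mathcal A_0$ is not long. Then $n_{\mathcal A_0}<C_0p\log p$, so option (III) costs $sp\theta^2\lesssim s/p\lesssim s\log p/n_{\mathcal A_0}$. The final assertion also follows from option (III). ∎
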